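# The Speed–Accuracy Trade-off of Discretized Reversible Diffusion in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs distribution on $\mathbb R^n$ is stationary for a whole family of reversible diffusions. We ask how much the Euler–Maruyama scheme can gain from the best choice of diffusion coefficient. Under a log-Sobolev inequality, we prove a lower bound on the KL error for every $C^1$ matrix-valued coefficient whose one-step noise covariance is at most the identity. For smooth sparse potentials, convex or not, an explicit rank-one coefficient matches this bound up to logarithms, from warm starts and over polynomially many iterations. For these potentials at fixed temperature, keeping the KL error below $\varepsilon$ costs $n^{1/4}\varepsilon^{-1/2}$ steps per relaxation time of the diffusion, up to logarithms, when $n^{-1/2}\,\mathrm{polylog}(n)\le\varepsilon\le1/8$. In contrast, every scalar coefficient that is nondecreasing in the objective, including the one proposed by Fujino, needs at least order $\sqrt n$ steps.

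## 1 Introduction

Many methods for minimizing a non-convex function $F:\mathbb R^n\to\mathbb R$ work by sampling from $\nu\propto e^{-\beta F}$. For a positive semidefinite matrix field $a$, this distribution satisfies detailed balance for

$$dX_t=b(X_t)\,dt+\sqrt{2\beta^{-1}a(X_t)}\,dW_t,\qquad b=-a\nabla F+\beta^{-1}\nabla\cdot a$$

(see [2]). Langevin Dynamics is the case $a=I$. Fujino [1] proposed

$$a(x)=\Big(1+\lambda\big(1-e^{-\vartheta((F(x)-c)^+)^2}\big)\Big)I \tag{1}$$

and stated a KL bound for its Euler–Maruyama scheme. In that bound, a larger coefficient gives faster contraction and a larger discretization error. Which coefficient is best, and by what criterion, is left open there.

We study this question at fixed temperature as $n$ grows. The criterion is the number $N$ of Euler steps in one relaxation time of the diffusion, at a prescribed KL error. Multiplying $a$ by a constant and dividing the step size by that constant leaves $N$ unchanged.

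### 1.1 Our Contributions

We use the normalization of Section 2, in which $\beta$ and the log-Sobolev constant equal one. Let $\eta$ be the step size and let $h=\eta\,\nu(\operatorname{tr}a)/n$ be the mean speed per step.

- **A lower bound over all coefficients** (Theorem 3.1). Suppose $2\eta a\preceq I$ and $h\ge n^{-O(1)}$. Even when started at $\nu$, the scheme incurs a KL error of order at least $h^2\sqrt{n/\log n}$. No bound on the derivatives of $a$ or $F$ is needed.
- **A stronger bound for coefficients like (1)** (Theorem 3.2). If $F$ is $L$-smooth and $a=\psi(F)I$ with $\psi$ nondecreasing, then keeping the error below $1/8$ for $\sqrt n$ steps forces $N\gtrsim\sqrt n$.
- **A matching example** (Theorem 3.3). For sparse $F$, a coefficient $a=I+(\text{rank one})$ has error $\eta^2\sqrt n$ up to logarithms. This holds for $n^{-1/2}\le\eta\le n^{-1/4}/\mathrm{polylog}(n)$, from warm starts, over polynomially many steps.

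For sparse potentials the optimal exponent of $n$ is therefore $1/4$ (Corollary 3.4). The gain comes entirely from reducing the discretization error: our coefficient changes the spectral gap by at most a constant factor.

### 1.2 Related Works

For $a=I$, the KL analysis of Vempala and Wibisono [3], which [1] follows, gives an error of order $\eta n$. For smooth strongly convex potentials, the sharp dimension dependence of this scheme in Wasserstein distance is $\sqrt n$; see [4, 5] and the account in [6]. Chen, Chewi, Lu and Zhang [6] prove dimensional lower bounds for several midpoint integrators, some by examining the law of $|X|$, as we do. Those bounds concern fixed dynamics on selected targets. Ours holds for each target, uniformly over the diffusion coefficient. The exponent $1/4$ is already attained by underdamped methods [6], so we claim no record among general samplers.

Lelièvre, Pavliotis, Robin, Santet and Stoltz [7] and Cui, Tong and Zahm [8] optimize the continuous-time spectral gap under an integral normalization of $a$. We impose the actual discretization error as the constraint. Zhu, Marzouk, Spiliopoulos and Zhang [9] select irreversible drifts using a proxy for this error. Bias can also be reduced by changing the integrator [10, 11], whereas we keep the Euler scheme.

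Low-rank changes of $a$ have been used to speed up a collective variable [12], and in the form $I+gg^\top$ with $\nabla\cdot(g\nu)=0$ [13, 14]. Our direction is chosen so that its $\nu$-divergence is the leading Euler error in the expansion of Talay and Tubaro [15]. Comparing a scheme with a modified stationary law is an idea from weak backward error analysis [16]. Sparsity was used in [17] to study the bias of low-dimensional marginals.

## 2 Preliminaries

We write $\rho(g)=\int g\,d\rho$ and identify measures with their densities. The divergences are $H_\nu(\rho)=\int\rho\log(\rho/\nu)$ and $\chi^2_\nu(\rho)=\int(\rho-\nu)^2/\nu$.

### 2.1 Reversible Diffusion

Replacing $F$ by $\beta F$ and $\eta$ by $\eta/\beta$, we take $\beta=1$ and $\nu=e^{-F}$. Throughout, $F$ is $C^2$ and $a$ is $C^1$. Let $P$ be the kernel of the Euler step

$$X'=x+\eta b(x)+\sqrt{2\eta a(x)}\,Z,\qquad Z\sim\mathcal N(0,I),$$

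and put $\rho_k=\rho_0P^k$.

**Definition 2.1 (Speed and cost).** We set

$$\operatorname{gap}(a)=\inf_g\frac{\nu(\nabla g\cdot a\nabla g)}{\operatorname{Var}_\nu g},\qquad N(a,\eta)=\frac1{\eta\operatorname{gap}(a)},\qquad h=\frac{\eta\,\nu(\operatorname{tr}a)}n,$$

where the infimum is over nonconstant Lipschitz functions.

### 2.2 Log-Sobolev Inequality

The log-Sobolev inequality (LSI) with constant $\alpha$ states that $H_\nu(\rho)\le\frac1{2\alpha}\rho(|\nabla\log(\rho/\nu)|^2)$ for all $\rho$. After a translation and a dilation, **we assume throughout that $\nu$ has mean zero and satisfies LSI with constant 1.** Our $\eta$ is then $\alpha\eta/\beta$ in the units of [1].

We use three standard consequences of LSI [18]:

- the Poincaré inequality $\operatorname{Var}_\nu g\le\nu(|\nabla g|^2)$, which gives $\nu(|x|^2)\le n$;
- the concentration bound $\nu(g-\nu(g)>t)\le e^{-t^2/2}$ for 1-Lipschitz $g$;
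- Talagrand's inequality $W_2(\rho,\nu)^2\le2H_\nu(\rho)$.

We also use Pinsker's inequality, the bound $\int(\sqrt\rho-\sqrt\nu)^2\le H_\nu(\rho)$, and the variational inequality $\rho(g)\le H_\nu(\rho)+\log\nu(e^g)$.

**Definition 2.2 (Smoothness and sparsity).** The function $F$ is *$L$-smooth* if $\|\nabla^2F\|\le L$. It is *sparse* if it is $C^\infty$, each $\partial_iF$ depends on at most $d_0$ coordinates, and the partial derivatives of each order $j\ge2$ are bounded by $L_j$. The constants $d_0,L_j$ do not depend on $n$.

A sparse function is $L$-smooth with $L=d_0L_2$. For $L$-smooth $F$, integration by parts gives $\nu(\nabla F)=0$, $\nu(x\cdot\nabla F)=n$ and $\nu(|\nabla F|^2)=\nu(\Delta F)$. With Cauchy–Schwarz, these imply

$$n\le\nu(|\nabla F|^2)\le Ln,\qquad \nu(|x|^2)\ge n/L,\qquad|\nabla F(0)|\le L\sqrt n. \tag{2}$$

Testing the gap on the coordinate functions and summing gives

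$$N(a,\eta)\ge 1/(Lh). \tag{3}$$

## 3 Main Results

The three theorems are proved in Appendix B.

### 3.1 Theory

**Theorem 3.1.** There are universal constants $c,C_0>0$ with the following property. Suppose $2\eta a\preceq I$ and $h>0$. Put

$$R=C_0\sqrt{\log(n/h)},\qquad\kappa=\frac{n^2h^2}{R(\sqrt n+R)^3}.$$

Then for every $\rho_0$ and every integer $T\ge1$,

$$\max\{H_\nu(\nu P),\,H_\nu(\rho_0),\dots,H_\nu(\rho_T)\}\ \ge\ c\min\{\kappa,\,T^2\kappa^2\}.$$

For $h\ge n^{-O(1)}$ we have $\kappa\asymp h^2\sqrt{n/\log n}$. Taking $\rho_0=\nu$ shows that any guarantee $H_\nu(\rho_k)\le C_kH_\nu(\rho_0)+\varepsilon$, valid for all $k$ and $\rho_0$, must have $\varepsilon\ge c\kappa$.

**Remark.** The condition $2\eta a\preceq I$ follows from either step-size bound in Corollary 3.2 of [1]. Without it, the restriction $h\lesssim n^{-1/4}$ still holds whenever $H_\nu(\nu P)$ is bounded. Indeed, $\nu P$ then has a finite second moment, and integration by parts gives $\nu(x\cdot\eta b)=-nh$. With $V=\nu(|x|^2)\le n$,

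$$\nu P(|x|^2)=V+\nu(|\eta b|^2)\ge V+n^2h^2/V.$$

So $W_2(\nu P,\nu)\ge\sqrt{V+n^2h^2/V}-\sqrt V$, which decreases in $V$. Talagrand's inequality yields $H_\nu(\nu P)\ge\frac n2(\sqrt{1+h^2}-1)^2$.

**Theorem 3.2.** Let $F$ be $L$-smooth and let $a=\psi(F)I$, where $\psi>0$ is $C^1$ and nondecreasing. There are $c,n_0>0$, depending only on $L$, such that the following holds for $n\ge n_0$. If some $\rho_0$ satisfies $H_\nu(\rho_k)\le1/8$ for all $0\le k\le\lceil\sqrt n\rceil$, then

$$N(a,\eta)\ge c\sqrt n.$$

This covers (1) for all values of its parameters and all step sizes.

### 3.2 Proposed Algorithm

Let $F$ be sparse and put $\ell=\log n$. Define

$$W=\tfrac12|\nabla F|^2-\Delta F,\qquad v=\frac{\nabla W}{\sqrt n},\qquad z=v\cdot\nabla F-\nabla\cdot v.$$

Thus $\nu(zg)=\nu(v\cdot\nabla g)$ for test functions $g$. Fix a smooth $\Theta_0:[0,\infty)\to[0,1]$ that equals 1 on $[0,\frac12]$ and vanishes on $[1,\infty)$. Our coefficient is

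$$a=I+n^{1/4}\,\Theta^2vv^\top,\qquad\Theta=\Theta_0\Big((|z|-\ell^4)_+^4+\sum_i(|x_i|-\ell)_+^4\Big). \tag{4}$$

**Algorithm 1** (one Euler step for (4), with $\mu=\eta n^{1/4}$).

1. At the current point $x$, compute $b_1=\Theta^2\big((v\cdot\nabla)v-zv\big)+(v\cdot\nabla\Theta^2)v$.
2. Draw independent $Z\sim\mathcal N(0,I)$ and $Z'\sim\mathcal N(0,1)$.
3. Return $x-\eta\nabla F+\mu b_1+\sqrt{2\mu}\,Z'\Theta v+\sqrt{2\eta}\,Z$.

By sparsity, a step uses $O(n)$ partial derivatives of $F$, of order at most five.

**Theorem 3.3.** Let $F$ be sparse and let $a$ be given by (4). There is a constant $C_1$, and for each $m\ge1$ a threshold $n_0(m)$, both depending on the sparsity constants, with the following property. Suppose

$$n\ge n_0(m),\qquad n^{-1/2}\le\eta\le n^{-1/4}\ell^{-C_1},\qquad\chi^2_\nu(\rho_0)\le n^m.$$

Then $2\eta a\preceq I$, and for $0\le k\le n^m$,

$$H_\nu(\rho_k)\le C_1e^{-\eta k/8}\chi^2_\nu(\rho_0)+\ell^{C_1}\eta^2\sqrt n.$$

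Here is the intuition behind (4). One Langevin step multiplies $\nu$ by roughly $\exp(\eta^2\sqrt n\,z/2)$, so its error lies in a single observable. An extra step of size $\mu$ along $v$ removes this tilt at rate $\mu$, and adds its own tilt of order $\mu$. The total $\eta^2\sqrt n/\mu+\mu$ is smallest at $\mu=\eta n^{1/4}$.

**Corollary 3.4.** Let $F$ be sparse, $n$ sufficiently large, and $n^{-1/2}\ell^{2C_1}\le\varepsilon\le1/8$. Let $N_*$ be the infimum of $N(a,\eta)$ over all pairs with $2\eta a\preceq I$ and $\max_{k\le n}H_\nu(\nu P^k)\le\varepsilon$. Then, for some $c=c(L)>0$,

$$c\,\ell^{-1/4}\,\frac{n^{1/4}}{\sqrt\varepsilon}\ \le\ N_*\ \le\ \ell^{C_1}\frac{n^{1/4}}{\sqrt\varepsilon}.$$

Among the coefficients of Theorem 3.2, the infimum is at least $c\sqrt n$.

*Proof.* If $h<n^{-1/2}$, the lower bound follows from (3). Otherwise $\kappa\ge n^{-2}$, so Theorem 3.1 with $T=n$ gives $\varepsilon\ge ch^2\sqrt{n/\ell}$, and we apply (3) again. For the upper bound, use Theorem 3.3 with $\eta=\sqrt\varepsilon\,n^{-1/4}\ell^{-C_1}$. Here $a\succeq I$, so $\operatorname{gap}(a)\ge1$. The last claim is Theorem 3.2. ∎

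## 4 Examples

For the standard Gaussian, (4) reads $a=I+n^{-3/4}\Theta^2xx^\top$. Take $\eta=n^{-1/3}$ and $\rho_0=\nu$. The Langevin scheme converges to $\mathcal N(0,(1-\eta/2)^{-1}I)$, whose KL error is asymptotic to $n^{1/3}/16$. Algorithm 1 keeps the error below $n^{-1/6}\ell^{C_1}$ for polynomially many steps. Every coefficient with $I\preceq a\preceq I/(2\eta)$ incurs an error of at least $cn^{-1/6}\ell^{-1/2}$ within $n$ steps.

The Rastrigin function used in [1] is a sum of one-dimensional quadratics with smooth periodic perturbations, so it is sparse. At each fixed $\beta$, it satisfies LSI uniformly in $n$, by bounded perturbation and tensorization [18]. All our results apply to it, with constants depending on $\beta$.

## 5 Conclusion and Future Work

For sparse log-Sobolev targets, in the setting of Corollary 3.4, the best reversible diffusion needs $n^{1/4}$ Euler steps per relaxation time, up to logarithms. Scalar coefficients that increase with the objective need at least order $n^{1/2}$.

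Theorem 3.3 makes no claim about cold starts or about the invariant law of Algorithm 1. The cost $N$ refers to the relaxation time of the diffusion; we do not bound the mixing time of the discrete chain from below. We also have not optimized the dependence on temperature. These extensions remain open here.

## References

1. R. Fujino. Accelerating convergence in global non-convex optimization with reversible diffusion. arXiv:2305.11493.
2. Y.-A. Ma, T. Chen, E. Fox. A complete recipe for stochastic gradient MCMC. NeurIPS, 2015.
3. S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. NeurIPS, 2019.
4. A. Wibisono. Sampling as optimization in the space of measures. COLT, 2018.
5. R. Li, H. Zha, M. Tao. Sqrt(d) dimension dependence of Langevin Monte Carlo. ICLR, 2022.
6. F. Chen, S. Chewi, J. Lu, M. S. Zhang. Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308.
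7. T. Lelièvre, G. A. Pavliotis, G. Robin, R. Santet, G. Stoltz. Optimizing the diffusion coefficient of overdamped Langevin dynamics. arXiv:2404.12087.
8. T. Cui, X. Tong, O. Zahm. Optimal Riemannian metric for Poincaré inequalities and how to ideally precondition Langevin dynamics. arXiv:2404.02554.
9. Q. J. Zhu, Y. Marzouk, K. Spiliopoulos, B. Zhang. Optimizing irreversible perturbations of the unadjusted Langevin algorithm. arXiv:2606.05324.
10. A. Abdulle, G. Vilmart, K. Zygalakis. High order numerical approximation of the invariant measure of ergodic SDEs. SIAM J. Numer. Anal., 2014.
11. E. Bronasco, B. Leimkuhler, D. Phillips, G. Vilmart. Efficient Langevin sampling with position-dependent diffusion. arXiv:2501.02943.
12. T. Lelièvre, R. Santet, G. Stoltz. Improving sampling by modifying the effective diffusion. arXiv:2410.00525.
13. A. Abdulle, G. A. Pavliotis, G. Vilmart. Accelerated convergence to equilibrium and reduced asymptotic variance for Langevin dynamics using Stratonovich perturbations. C. R. Math., 2019.
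14. G. Louis, G. A. Pavliotis, G. Vilmart. Reversible Stratonovich perturbations for accelerating convergence to equilibrium of Langevin dynamics. arXiv:2610.03191.
15. D. Talay, L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. Stoch. Anal. Appl., 1990.
16. A. Debussche, E. Faou. Weak backward error analysis for SDEs. SIAM J. Numer. Anal., 2012.
17. Y. Chen, X. Cheng, J. Niles-Weed, J. Weare. Convergence of unadjusted Langevin in high dimensions: delocalization of bias. arXiv:2408.13115.
18. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

## Appendix A. Preparation for the Proofs

### A.1 A test function for Theorem 3.1

Here and in B.1, the constants $c,C$ are universal and independent of $C_0$. Put $A=\eta a$, $B=\eta b$ and $\mathcal Lg=B\cdot\nabla g+\operatorname{tr}(A\nabla^2g)$. Define

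$$r_j=\nu(|x|)+jR,\qquad\theta=\frac1{Rr_3},\qquad\omega=e^{-R^2/8},$$

$$f=e^{\theta(|x|^2-r_3^2)/2},\qquad\varphi=\min(f,1),\qquad G=P\varphi-\varphi.$$

Note that $|G|\le1$. Since $h\le1/2$, a large $C_0$ ensures $R\ge4$ and makes $R^4\omega/h^2$ as small as we wish. The same is then true of $\omega/\kappa$, $\omega/h$ and $r_1\omega/(nh)$.

**Lemma A.1.** Let $\bar r(x)=\mathbb E_x|X'|$. For $|x|\le r_1$,

$$G\ \ge\ \mathcal Lf+\tfrac\theta2f\,|B+2\theta Ax|^2+cG^2-C\big(\omega+(\bar r-r_1)_+^2\big).$$

*Proof.* Put $\xi_0=\mathcal Lf/f+\frac\theta2|B+2\theta Ax|^2$, and note that $\mathcal Lf/f=\theta x\cdot B+\theta\operatorname{tr}A+\theta^2x\cdot Ax$. Since $2A\preceq I$, the variable $|X'|$ is a 1-Lipschitz function of $Z$.

*Case $\bar r\le r_2$.* Gaussian concentration gives

$$0\le P(f-\varphi)\le\int_0^\infty(1+s)\,e^{s/R+\theta s^2/2-(R+s)^2/2}\,ds\le C\omega.$$

Hence $Pf\le C$ and $|G-(Pf-f)|\le C\omega$. Tilting the Gaussian increment gives

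$$\frac{Pf}f=e^{\theta x\cdot B+\theta^2x\cdot Ax}\;\mathbb E\,e^{\theta|Y|^2/2},\qquad Y\sim\mathcal N(B+2\theta Ax,\,2A).$$

By Jensen's inequality, $\xi:=\log(Pf/f)\ge\xi_0$. The elementary inequality $e^\xi-1-\xi\ge(e^{\xi/2}-1)^2$ now yields

$$Pf-f\ \ge\ f\xi_0+(\sqrt{Pf}-\sqrt f)^2\ \ge\ f\xi_0+c(Pf-f)^2.$$

This proves the claim in the first case.

*Case $\bar r>r_2$.* Since $|G|\le1\le\bar r-r_1$, it suffices to show $f\xi_0\le C(\bar r-r_1)^2$. Expanding,

$$\xi_0=\tfrac\theta2\big(\mathbb E_x|X'|^2-|x|^2\big)+\theta^2x\cdot Ax+2\theta^2B\cdot Ax+2\theta^3|Ax|^2.$$

We have $\theta|x|\le1$ and $|B|\le2\bar r$. So the last three terms sum to at most $C(1+\theta\bar r)\le C(\bar r-r_1)^2$. The Gaussian Poincaré inequality gives $\mathbb E_x|X'|^2\le\bar r^2+1$. So the first term is at most

$$-\log f+\tfrac\theta2(\bar r^2+1-r_1^2)\le-\log f+C(\bar r-r_1)^2.$$

Multiply by $f\le1$ and use $-f\log f\le1$. ∎

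### A.2 Conventions for Theorem 3.3

Put $\mu=\eta n^{1/4}\le\ell^{-C_1}$ and $\delta=\eta\mu$. The hypothesis $\eta\ge n^{-1/2}$ means $\mu/\sqrt n\le\delta$.

The notation $\tilde O$ hides constants and powers of $\ell$ that do not depend on $C_1$ or $m$. We choose $C_1$ so large that each of the finitely many $\tilde O(\sqrt\mu)$ quantities below is $o(1)$. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$, uniformly in the allowed parameters.

Let $Q_j=[-j\ell,j\ell]^n$ and $Q=Q_5$, and let $\nu_Q$ be $\nu$ conditioned on $Q$. By concentration, $\nu(Q_1^c)$ is negligible.

**Tame functions.** Call a smooth $g$ *tame* if each $\partial_ig$ depends on $O(1)$ coordinates and its partial derivatives of each fixed positive order are $\tilde O(1)$ on $Q_6$. On that cube, $|\nabla g|=\tilde O(\sqrt n)$ and $\|\nabla^2g\|=\tilde O(1)$. If $g,g'$ are tame, so are $g+g'$, $\Delta g$, $\nabla g\cdot\nabla g'$ and $\operatorname{tr}(\nabla^2g\nabla^2g')$, since each first partial derivative has $O(1)$ nonzero terms.

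Because $\nu(\partial_iF)=0$, we have $\partial_iF(0)=O(1)$, and hence $\partial_iF=O(\ell)$ on $Q_6$. So $F$ and $W$ are tame, as is

$$\zeta:=\sqrt n\,z=\nabla F\cdot\nabla^2F\,\nabla F-2\nabla F\cdot\nabla\Delta F-\operatorname{tr}\big((\nabla^2F)^2\big)+\Delta^2F. \tag{5}$$

This formula also shows that $z$ is $O(\ell^2)$-Lipschitz on $Q$.

**Tilts.** A $\Lambda$-Lipschitz function $g$ on $Q$ extends to $\mathbb R^n$ with the same constant. Therefore $g-\nu_Q(g)$ is sub-Gaussian at scale $O(\Lambda)$ under $\nu_Q$, and it is $O(\Lambda\ell)$ outside a negligible set. Let $\nu^g$ be the probability measure proportional to $e^g\nu_Q$. For $\Lambda\le1$, the sub-Gaussian bound gives

$$\|\nu^g/\nu_Q-1\|_{L^2(\nu_Q)}=O(\Lambda). \tag{6}$$

In particular, $\nu$-negligible sets are $\nu^g$-negligible.

For functions bounded by a polynomial in $n$ and $|x|$, the means under $\nu$ and $\nu_Q$ differ negligibly. Since $\nu(z)=0$, the set

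$$\Omega=\{x\in Q_1:|z(x)|\le\ell^4\}$$

has a negligible complement. The cutoff $\Theta$ equals 1 near $\Omega$.

**Closeness.** For probability measures, write $\rho\approx\rho'$ if $\|\rho-e^r\rho'\|_{L^1}$ is negligible for some function $r$ with $\sup|r|=\tilde O(\delta)$. This relation can be chained a fixed number of times, and it is preserved by Markov kernels and mixtures.

It holds whenever $\log(\rho/\rho')$ is within $\tilde O(\delta)$ of a constant outside a set negligible for both measures. Indeed, normalization then forces that constant to be $\tilde O(\delta)$.

### A.3 An almost invariant measure

On $\Omega$, a step of Algorithm 1 has the form

$$X'=S_t(x)+\sqrt{2\eta}\,Z,\qquad S_t=\mathrm{id}-\eta\nabla F+tv+\mu(v\cdot\nabla)v,\qquad t\sim\mathcal N(-\mu z(x),2\mu). \tag{7}$$

We first treat $t$ as fixed. Put $t_0=2\ell\sqrt\mu$ and

$$E=|\nabla W|^2+\tfrac12(\Delta\zeta-\nabla F\cdot\nabla\zeta)-\operatorname{tr}(\nabla^2F\,\nabla^2W),\qquad\bar E=\frac{E-\nu_Q(E)}{\sqrt n}.$$

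The function $E$ is tame, so $\bar E$ is $\tilde O(1)$-Lipschitz on $Q$.

**Lemma A.2.** Let $|t|\le t_0$, $|u|\le\mu$ and $X\sim\nu^{(u-t/2)z}$. Then

$$\operatorname{Law}\big(S_t(X)+\sqrt{2\eta}\,Z\big)\approx\nu^{g_t},\qquad g_t=\Big(u+\frac t2+\frac{\mu^2}2\Big)z+\eta t\bar E.$$

*Proof.* Put $\tau=t/\sqrt n$, $\bar u=u/\sqrt n$ and $q=\mu/n$. Then

$$S_t=\mathrm{id}+\nabla\big(-\eta F+\tau W+\tfrac q2|\nabla W|^2\big).$$

On $Q$ we have $\nu^{g_t}\propto e^{-U_0}$, where $U_0=F-(\bar u+\tau/2+\eta^2/2)\zeta-\eta\tau E$. We run the heat equation approximately backwards from this density, by defining

$$(j+1)U_{j+1}=\sum_{i=0}^j\nabla U_i\cdot\nabla U_{j-i}-\Delta U_j,\qquad V_r=\sum_{j=0}^4r^jU_j,\qquad p_s=e^{-V_{\eta-s}}.$$

Each $U_j$ is a polynomial in $(\eta,\tau,\bar u)$ with tame coefficients. The recursion cancels all powers of $r$ below the fourth in $\partial_rV_r-|\nabla V_r|^2+\Delta V_r$. Thus, on $Q$ and for $0\le s\le\eta$,

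$$|\partial_sp_s-\Delta p_s|/p_s=\tilde O(\eta^4n)=\tilde O(\mu^4). \tag{8}$$

*Step 1: the map $S_t$.* Regard $\eta,\tau,\bar u,q$ as independent variables of size at most $n^{-1/4}$. On $Q$, the map $S_t$ moves each coordinate by at most 1, and $\|\nabla S_t-I\|\le\frac12$. So it is injective on $Q$, with $S_t(Q_1)\subset Q_2$. The contraction principle gives $S_t(Q)\supset Q_3$. Define

$$\Phi=V_\eta\circ S_t-F+(\bar u-\tau/2)\zeta-\log\det\nabla S_t.$$

This vanishes when all four parameters are zero. Write $H=\nabla^2F$ and $J=|\nabla F|^2-\Delta F$. We need the following Taylor coefficients of $\Phi$.

| Monomial | Coefficient |
|---|---|
| $\eta$ | $-\lvert\nabla F\rvert^2+J+\Delta F$ |
| $\tau$ | $\nabla F\cdot\nabla W-\zeta-\Delta W$ |
| $\bar u$ | $-\zeta+\zeta$ |
| $\eta^2$ | $\frac12\big(\nabla F\cdot H\nabla F-\Delta J+\operatorname{tr}H^2-\zeta\big)$ |
| $\eta\tau$ | $(\nabla J-H\nabla F)\cdot\nabla W+\frac12(\Delta\zeta-\nabla F\cdot\nabla\zeta)-\operatorname{tr}(H\nabla^2W)-E$ |

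All five are zero. The fourth vanishes by (5), and the fifth because $\nabla J-H\nabla F=\nabla W$.

The parameter derivatives of $\partial_i\Phi$ of order at most three are $\tilde O(1)$ on $Q$. For the composition, the chain rule produces only $O(1)$ nonzero terms. For the determinant, use $\partial_i\log\det\nabla S_t=\operatorname{tr}((\nabla S_t)^{-1}\partial_i\nabla S_t)$. The second factor has $O(1)$ nonzero entries, and the parameter derivatives of the first have operator norm $\tilde O(1)$.

Taylor's theorem therefore gives, at the actual parameter values,

$$|\nabla\Phi|=\sqrt n\;\tilde O\big(q+\tau^2+\bar u^2+\eta|\bar u|+\eta^2|\tau|+\eta^3\big)=\tilde O\big(\mu/\sqrt n+\eta\mu\big)=\tilde O(\delta).$$

Hence $\nu^{(u-t/2)z}\approx\nu^{(u-t/2)z-\Phi}$. By change of variables, $S_t$ carries the latter measure to a multiple of $p_0$ on $S_t(Q)$. This image has negligible mass outside $Q_2$. Multiplying all $p_s$ by one constant so that $\int_{Q_3}p_0=1$, we obtain $\operatorname{Law}(S_t(X))\approx p_01_{Q_3}$.

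*Step 2: the Gaussian noise.* Let $\hat p_s$ solve the heat equation in $Q_3$, with initial value $p_0$ and zero boundary values. A Brownian particle started in $Q_2$ leaves $Q_3$ by time $\eta$ with negligible probability. So $\hat p_\eta$ differs negligibly in $L^1$ from $(p_01_{Q_3})*\mathcal N(0,2\eta I)$.

The ratio $\varrho=\hat p/p$ has initial value 1 and boundary value 0, and it solves

$$\partial_s\varrho=\Delta\varrho-2\nabla V_{\eta-s}\cdot\nabla\varrho-\frac{\partial_sp-\Delta p}p\,\varrho.$$

By (8) and the Feynman–Kac formula, $\varrho_\eta(y)$ equals $e^{\tilde O(\delta)}$ times the probability that the associated diffusion, started at $y$, stays in $Q_3$ for time $\eta$. Each coordinate of its drift is $\tilde O(1)$. So for $y\in Q_2$ this probability differs negligibly from 1.

Thus $\hat p_\eta=e^{\tilde O(\delta)}p_\eta$ on $Q_2$, and $\hat p_\eta\le2p_\eta$ on $Q_3$. In particular $\int_{Q_2}p_\eta\le2$. Since $p_\eta\propto\nu^{g_t}$, both $\nu^{g_t}$ and $\hat p_\eta$ have negligible mass outside $Q_2$. The closeness criterion of A.2 completes the proof. ∎

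Let $\sigma^2=\nu(z^2)$. Integration by parts and (2) give

$$\nu(\zeta|x|^2/2)=\nu(x\cdot\nabla W)=\nu(\Delta F)\ge n.$$

Since $\nu(\zeta)=0$ and $\operatorname{Var}_\nu(|x|^2/2)\le n$, Cauchy–Schwarz gives $\sigma^2\ge1$. Define

$$u=\frac\mu{2\sigma^2}-\frac{\mu^2}4,\qquad\tilde\nu\propto\nu\exp\Big(1_\Omega\cdot\big(uz+\tfrac\mu4z^2\big)\Big).$$

Then $|u|\le\mu$, and $\tilde\nu/\nu=1+\tilde O(\mu)$ everywhere.

**Lemma A.3.** $\tilde\nu P\approx\tilde\nu$.

*Proof.* Draw $x$ from $\tilde\nu$ and $t$ as in (7). On $\Omega\times\mathbb R$ the terms in $z^2$ cancel, so the joint density is proportional to

$$\nu(x)\exp\big((u-t/2)z(x)-t^2/(4\mu)\big).$$

On $\Omega$ we have $\mu|z|\le\sqrt\mu$. So restricting to $|t|\le t_0$ causes a negligible error. By (6), so does replacing $\Omega$ with $Q$. Put $M(s)=\nu_Q(e^{sz})$. Lemma A.2 gives $\tilde\nu P\approx\bar\nu$, where $\bar\nu$ is the mixture of the measures $\nu^{g_t}$, $|t|\le t_0$, with weights proportional to $e^{-t^2/(4\mu)}M(u-t/2)$.

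We estimate the normalizing constants. For $|s|\le2t_0$, the function $M(s)$ differs negligibly from $\nu(\Theta e^{sz})$, and

$$\frac d{ds}\nu(\Theta e^{sz})=s\,\nu\big(\Theta\,(v\cdot\nabla z)\,e^{sz}\big)+\nu\big((v\cdot\nabla\Theta)e^{sz}\big).$$

The last term is negligible, because $\nabla\Theta=0$ on $\Omega$ and the integrand is $\tilde O(1)$. The function $v\cdot\nabla z=\nabla W\cdot\nabla\zeta/n$ has $\nu$-mean $\sigma^2$ and is $\tilde O(n^{-1/2})$-Lipschitz on $Q$. The logarithmic derivative is therefore $s(\sigma^2+\tilde O(n^{-1/2}))$, up to a negligible error. Integrating gives

$$\log M(s)=\tfrac12\sigma^2s^2+\tilde O(\delta).$$

Let $s'=u+t/2+\mu^2/2$. By (6), $\nu^{s'z}(\bar E)=\tilde O(\sqrt\mu)$. Hence

$$\nu_Q(e^{g_t})=M(s')\big(1+\eta t\,\nu^{s'z}(\bar E)+\tilde O(\eta^2t^2)\big)=M(s')\,e^{\tilde O(\delta)}.$$

Our choice of $u$ gives

$$\tfrac12\sigma^2\big((u-t/2)^2-s'^2\big)=-\sigma^2(u+\mu^2/4)(t+\mu^2/2)=-\mu t/2-\mu^3/4.$$

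Up to a constant factor and a factor $e^{\tilde O(\delta)}$, the ratio $\bar\nu/\nu$ on $Q$ therefore equals

$$e^{(u+\mu^2/2)z}\int_{-t_0}^{t_0}\exp\Big(-\frac{t^2}{4\mu}+t\Big(\frac{z-\mu}2+\eta\bar E\Big)\Big)dt.$$

Outside a set negligible for both $\bar\nu$ and $\tilde\nu$, we have $x\in\Omega$ and $\bar E=\tilde O(1)$. There the Gaussian in $t$ has mean $\tilde O(\mu)$ and variance $2\mu$. Extending the integral to $\mathbb R$ thus causes a negligible relative error. Up to additive constants,

$$\log\frac{\bar\nu}\nu=\Big(u+\frac{\mu^2}2\Big)z+\mu\Big(\frac{z-\mu}2+\eta\bar E\Big)^2+\tilde O(\delta)=uz+\frac\mu4z^2+\tilde O(\delta).$$

So $\bar\nu\approx\tilde\nu$. ∎

For a signed density $\gamma$ and a positive probability density $\pi$, write $\|\gamma\|_\pi^2=\int\gamma^2/\pi$.

**Lemma A.4.** We have $2\eta a\preceq I$. If $\int\gamma=0$, then $\|\gamma P\|_{\tilde\nu P}^2\le(1+\eta/4)^{-1}\|\gamma\|_{\tilde\nu}^2$.

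*Proof.* The support of $\Theta$ lies in $Q_2\cap\{|z|\le\ell^4+1\}$, and the sum in (4) is at most 1 there. On this support, $v$, $z$, $(v\cdot\nabla)v$ and their first derivatives have norm $\tilde O(1)$. So do $\nabla^2z$, $\nabla\Theta$ and $\nabla^2\Theta$. Hence $\|\eta a\|=\tilde O(\mu)$, and $\Theta v$ and $b_1$ are globally $\tilde O(1)$-Lipschitz.

Write the step as $X'=\Psi_{Z'}(x)+\sqrt{2\eta}\,Z$. These bounds give $\mathbb E\|\nabla\Psi_{Z'}(x)\|^2\le4$. For bounded $g$, differentiating the Gaussian density gives

$$\nabla Pg(x)=(2\eta)^{-1/2}\,\mathbb E\big[(\nabla\Psi_{Z'})^\top Z\,(g(X')-Pg(x))\big].$$

Pairing with a unit vector and applying Cauchy–Schwarz yields $|\nabla Pg|^2\le(2/\eta)\operatorname{Var}_xg(X')$.

Since $\tilde\nu/\nu=1+o(1)$, the measure $\tilde\nu$ satisfies the Poincaré inequality with constant 2. By the law of total variance,

$$\operatorname{Var}_{\tilde\nu}(Pg)\le\frac4\eta\big(\operatorname{Var}_{\tilde\nu P}g-\operatorname{Var}_{\tilde\nu}(Pg)\big).$$

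Thus $|\gamma(Pg)|\le(1+\eta/4)^{-1/2}\|\gamma\|_{\tilde\nu}\|g\|_{L^2(\tilde\nu P)}$. Take the supremum over $g$. ∎

## Appendix B. Main Proofs

### B.1 Proof of Theorem 3.1

Let $\varepsilon$ denote the maximum in the statement. By Jensen's inequality, the variational inequality and concentration,

$$\nu\big((\bar r-r_1)_+^2\big)\le\nu P\big((|x|-r_1)_+^2\big)\le4\varepsilon+4\log\nu\big(e^{(|x|-r_1)_+^2/4}\big)\le4\varepsilon+C\omega. \tag{9}$$

Concentration also gives $\nu(||x|-r_0|>R-1)\le\omega$. So there is a centered ball $K$, of radius in $[r_1-1,r_1]$, with $\int_{\partial K}\nu\le\omega$ and $\nu(K^c)\le\omega$.

Detailed balance reads $\nabla\cdot(\nu A)=\nu B$. It implies

$$\nabla\cdot(\nu A\nabla f)=\nu\,\mathcal Lf,\qquad\nabla\cdot(f^2\nu Ax)=f^2\nu\big(x\cdot(B+2\theta Ax)+\operatorname{tr}A\big).$$

Integrate the first identity over $K$. The outward flux is $\theta f\nu\,x\cdot Ax/|x|\ge0$, so $\int_K\mathcal Lf\,d\nu\ge0$.

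Next integrate the second identity. Since $f\ge e^{-4}$ for $|x|\ge r_0-R$, and $\operatorname{tr}A\le n$,

$$-\int_Kf^2\,x\cdot(B+2\theta Ax)\,d\nu\ \ge\ e^{-8}(nh-n\omega)-r_1\omega\ \ge\ cnh.$$

By Cauchy–Schwarz and $f\le1$ on $K$,

$$\theta\int_Kf\,|B+2\theta Ax|^2d\nu\ \ge\ c\,\theta n^2h^2/r_1^2\ \ge\ c\kappa.$$

Now integrate Lemma A.1 over $K$. Use (9), use $|G|\le1$ outside $K$, and absorb $C\omega$ into $c\kappa$. This gives

$$\nu(G)\ge c\kappa+c\,\nu(G^2)-C\varepsilon.$$

For $k\le T$, let $D=\|\sqrt{\rho_k}-\sqrt\nu\|_{L^2}$, so that $D^2\le\varepsilon$. The identity $\nu-\rho_k=2\sqrt\nu(\sqrt\nu-\sqrt{\rho_k})-(\sqrt\nu-\sqrt{\rho_k})^2$ yields

$$\rho_k(G)\ge\nu(G)-2D\sqrt{\nu(G^2)}-D^2\ge c\kappa-C\varepsilon.$$

Summing over $k<T$ and applying Pinsker's inequality,

$$T(c\kappa-C\varepsilon)\le\rho_T(\varphi)-\rho_0(\varphi)\le\sqrt{2\varepsilon}.$$

Hence $\varepsilon\ge c\kappa$ or $\varepsilon\ge cT^2\kappa^2$, after decreasing $c$. ∎

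### B.2 Proof of Theorem 3.2

Constants here depend only on $L$. Put $A=\eta\psi(F)$, $s=1-\psi'(F)/\psi(F)\le1$ and $y=x\cdot\nabla F$. Then $\eta b=-As\nabla F$, and

$$g(x):=\mathbb E_x|X'|^2-|x|^2=2A(n-sy)+A^2s^2|\nabla F|^2.$$

By (2), $|\nabla y|\le L\sqrt n+2L|x|$. The Poincaré inequality gives $\nu((y-n)^2)\le Cn$. So for a suitable $C$, the set $\mathcal S=\{|x|\le2\sqrt n,\ |y-n|\le C\sqrt n\}$ has $\nu$-measure at least $1/2$. Let $d$ be the distance to $\mathcal S$. We claim that

$$g\ge cn\min(A,1)^2-C(1+d^2)\quad\text{everywhere}. \tag{10}$$

Suppose first that $d\le c_1\sqrt n$, with $c_1$ small and $n$ large. Then $|x|\le3\sqrt n$ and $|y-n|\le C\sqrt n(1+d)\le n/2$. Hence $|\nabla F|\ge\sqrt n/6$. If $s\le1/2$, then $g\ge An/2$. If $s>1/2$, then

$$g\ge nA^2/144-CA\sqrt n(1+d)\ge nA^2/288-C(1+d^2).$$

If instead $d>c_1\sqrt n$, then $g\ge-|x|^2\ge n-Cd^2$. This proves (10).

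Let $T=\lceil\sqrt n\rceil$, and let $F_0$ be a median of $F$ under $\nu$. Since $d$ vanishes on half the mass, the Poincaré inequality gives $\nu(d^2)\le2$. For $k\le T$, the inequalities of Talagrand and Pinsker give

$$\rho_k(d^2)\le C,\qquad|\rho_k(|x|^2)-\nu(|x|^2)|\le C\sqrt n,\qquad\rho_k(F\ge F_0)\ge1/4.$$

Integrate (10) against $\rho_k$ and average over $k<T$. The left side telescopes and is at most $C$. Therefore $n\min(\eta\psi(F_0),1)^2\le C$. For large $n$, this means $\eta\psi(F_0)\le C/\sqrt n$.

It remains to show $\operatorname{gap}(a)\le C\psi(F_0)$. Define

$$\phi=\min\big((F_0-F)_+,\,c_2\sqrt n\big),\qquad\mathcal I=\{F_0-c_2\sqrt n<F\le F_0\}.$$

Since $\nabla F=0$ almost everywhere on each level set, $\nabla\phi=-1_{\mathcal I}\nabla F$ almost everywhere. Integration by parts gives $\nu(y1_{\mathcal I})=-\nu(\phi\,(y-n))$. Hence

$$n\,\nu(\mathcal I)\le(1+c_2\sqrt n)\,\nu(|y-n|)\le C\sqrt n+Cc_2n.$$

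For small $c_2$ and large $n$, we get $\nu(\mathcal I)\le1/4$. Then $\phi=c_2\sqrt n$ with probability at least $1/4$, and $\phi=0$ with probability at least $1/2$. So $\operatorname{Var}_\nu\phi\ge c_2^2n/8$. Finally, (2) gives $\nu(\nabla\phi\cdot a\nabla\phi)\le\psi(F_0)Ln$, which bounds the gap as required. ∎

### B.3 Proof of Theorem 3.3

By Lemma A.3 and Markov's inequality, there is $\delta_1=\tilde O(\delta)$, with $\delta_1\ge\delta$, such that the complement of

$$\Gamma=\{|\tilde\nu P/\tilde\nu-1|\le\delta_1\}$$

is negligible for both $\tilde\nu$ and $\tilde\nu P$. Our choice of $C_1$ ensures $\delta_1\le\eta/20$.

*The chain killed outside $\Gamma$.* Define $\rho_0'=\rho_0$ and $\rho_{k+1}'=1_\Gamma\cdot(\rho_k'P)$. Let $w_k$ be the mass of $\rho_k'$, and put

$$D_k=\|\rho_k'-w_k\tilde\nu\|_{\tilde\nu}=\min_w\|\rho_k'-w\tilde\nu\|_{\tilde\nu}.$$

We have

$$\rho_{k+1}'-w_k\tilde\nu=1_\Gamma\cdot\big((\rho_k'-w_k\tilde\nu)P\big)+w_k\big(1_\Gamma\cdot(\tilde\nu P)-\tilde\nu\big).$$

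Lemma A.4 and the definition of $\Gamma$ give

$$D_{k+1}\le\Big(\frac{1+\delta_1}{1+\eta/4}\Big)^{1/2}D_k+2\delta_1\le e^{-\eta/16}D_k+2\delta_1.$$

Since $\tilde\nu/\nu=1+\tilde O(\mu)$, iteration yields

$$D_k^2\le Ce^{-\eta k/8}\chi_\nu^2(\rho_0)+\tilde O(\mu^2). \tag{11}$$

*The killed mass.* Put $U=F+\frac n2\log L$, so that $U\ge F$. Smoothness and $\int e^{-F}=1$ imply $U\ge0$. The Gaussian maximizes entropy at a given second moment, so $\nu(F)\le\frac n2\log(2\pi e)$. With smoothness and (2), this gives $U\le C(n+|x|^2)$. Consequently $\tilde\nu P(U^4)$ is polynomially bounded in $n$.

Moreover $PU\le U+\tilde O(n)$ everywhere. Outside the support of $\Theta$, the step is a Langevin step and smoothness gives $PU\le U+\eta Ln$. On the support, $PU=\tilde O(n)$.

Let $\rho_k''=\rho_k-\rho_k'$, so that $\rho_{k+1}''=\rho_k''P+1_{\Gamma^c}\cdot(\rho_k'P)$. Since $\|\rho_k'P\|_{\tilde\nu P}\le1+D_k$, Hölder's inequality gives

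$$\int_{\Gamma^c}(1+U)\,d(\rho_k'P)\le(1+D_k)\,\big(\tilde\nu P((1+U)^4)\big)^{1/4}\big(\tilde\nu P(\Gamma^c)\big)^{1/4}.$$

The right side is negligible, by (11) and $\chi_\nu^2(\rho_0)\le n^m$. Summing over at most $n^m$ steps, and using $PU\le U+\tilde O(n)$, shows that $\rho_k''(1+U)$ is negligible.

For $k\ge1$, the density $\rho_k''$ is at most $(4\pi\eta)^{-n/2}$, because $a\succeq I$. Writing $\bar w_k=1-w_k$, we get

$$\bar w_kH_\nu(\rho_k''/\bar w_k)\le\bar w_k\,\frac n2\log\frac1{4\pi\eta}+\bar w_k\log\frac1{\bar w_k}+\rho_k''(U),$$

which is negligible. This term is read as zero when $\bar w_k=0$.

*Conclusion.* By convexity of $H_\nu$ and the inequality $H_\nu\le\chi^2_\nu$, up to a negligible term,

$$H_\nu(\rho_k)\le\chi_\nu^2(\rho_k'/w_k)\le CD_k^2+\tilde O(\mu^2).$$

Insert (11) and $\mu^2=\eta^2\sqrt n$, and enlarge $C_1$ if necessary. The bound $2\eta a\preceq I$ was proved in Lemma A.4. ∎
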